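# K-Way Channels with Multiple Unicast Sessions: The Price of Reciprocity in Degrees of Freedom

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $K$ single-antenna full-duplex nodes that exchange private messages over a real Gaussian channel with constant, globally known, reciprocal gains. For $K=3$, the degrees-of-freedom (DoF) region is a polytope defined by genie-aided bounds, and the same bounds hold for every $K$. We determine the order of the fraction of this polytope that is lost in larger networks. For almost all gains, adaptive codes achieve the whole polytope scaled by $1-20/K$. For $K\ge50$ and almost all gains, the factor cannot exceed $1-c/K$, where $c>0$ is an absolute constant. Without adaptation, the factor is at most $4/5$ for $K\ge5$ and all nonzero gains. Thus reciprocity costs DoF, and adaptation recovers all but a vanishing fraction of them. It also follows that, for $K\ge50$ and almost all gains, one causal relay enlarges the DoF region of this fully connected network. The scheme transforms the reciprocal network into a non-reciprocal one by relaying through non-commuting operators. The converse holds for arbitrary adaptive codes and uses additive combinatorics.

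## I. Introduction

Full-duplex radios allow a group of devices to talk to each other at the same time in the same band. Two features separate such multi-way communication from one-way networks. Each node can *adapt* its transmission to what it has heard. The channel is also *reciprocal*: the gain from one node to another equals the gain in the opposite direction.

With two nodes neither feature matters, since the Gaussian two-way channel splits into two point-to-point channels [1]. Chaaban, Maier, Sezgin and Mathar [2] found the capacity region of the reciprocal three-way channel within a constant gap. Their scheme lets one user act as a relay, and they showed that adaptation is needed for a gap that is uniform in the gains. They asked whether larger networks can also be understood through network transformations. For fixed nonzero gains, their theorem says that the DoF region is given by one rule: the messages leaving one node and those entering another share a single DoF.

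Cadambe and Jafar [3] had obtained bounds of this form for any number of nodes. They concluded that relays, feedback and cooperation do not increase the total DoF of fully connected interference and X networks, whose sources and destinations are disjoint. Cheng and Devroye [4] found adaptation equally useless for the DoF of $K$ two-way pairs. Geng, Kannan and Viswanath [5] used interaction to simplify alignment at the same DoF. DoF gains from relaying are known under other assumptions, such as missing links [3], instantaneous relays [6], or absent transmitter channel knowledge [7].

This suggests that the genie-aided bounds describe the $K$-way channel and that adaptation has no effect on its DoF. We show that both statements fail for large $K$ because of reciprocity, and we find the order of the loss. The proof has three parts:

- an inequality for non-adaptive codes, which shows a constant fractional loss;
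- a converse for adaptive codes, which shows a loss of order at least $1/K$;
- a transformation of the reciprocal network into a non-reciprocal one at a cost of $O(1/K)$.

Several ingredients come from earlier work. The scheme is built on real interference alignment [8]. Shaping an effective channel by operating on monomial directions appears in aligned network diagonalization [9], and combining two related channel uses is the idea of ergodic alignment [10]. Additive combinatorics has been applied to one-way interference channels in [11], [12]. Our converse uses the coarse dimension of [13], in a way similar to [14].

Section II gives the model and Section III states the results. Section IV proves the outer bounds, and Section V proves achievability. Section VI treats two special cases, and Section VII concludes.

## II. Notation and System Model

### A. Notation

We write $x^{(t)}=(x(1),\dots,x(t))$. Logarithms are binary. The floor $\lfloor\cdot\rfloor$ acts entrywise, on vectors and on sets of vectors. A real matrix acts on a tuple of sequences at each time instant separately. The submatrix of $\mathbf H$ with rows $S$ and columns $S'$ is $\mathbf H[S,S']$.

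### B. System Model: K-Way Channel

Node $i\in\{1,\dots,K\}$ receives
$$Y_i(t)=\sum_{j\ne i}h_{ij}X_j(t)+Z_i(t),\qquad h_{ij}=h_{ji}\in\mathbb R\setminus\{0\}.$$
The noises are i.i.d. $\mathcal N(0,1)$, and each node has average power $P$. All nodes know the matrix $\mathbf H=(h_{ij})$, whose diagonal is zero. "Almost every $\mathbf H$" refers to Lebesgue measure on the $\binom K2$ gains.

Node $j$ has an independent uniform message $w_{ij}$ for each $i\neq j$, and $w_j$ denotes all messages sent by $j$. The input $X_j(t)$ is a function of $(w_j,Y_j^{(t-1)})$. The code is *non-adaptive* if this input depends on $w_j$ only. Node $i$ decodes from $(w_i,Y_i^{(n)})$.

The DoF region $\mathcal D$ is the closure of the set of $d=(d_{ij})$ for which the rates $\frac{d_{ij}}2\log P$ are achievable for all large $P$. The region $\mathcal D_{\rm na}$ is defined in the same way for non-adaptive codes. With $\alpha_j=\sum_i d_{ij}$ and $\beta_i=\sum_j d_{ij}$, the genie-aided polytope is
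$$\overline{\mathcal D}=\{d\ge0:\ \alpha_j+\beta_i-d_{ij}\le1\ \text{ for all } i\ne j\}.$$
We have $\mathcal D\subseteq\overline{\mathcal D}$ (Section IV-B), with equality for $K=3$ [2]. Define
$$\rho=\max\{\lambda:\lambda\overline{\mathcal D}\subseteq\mathcal D\},\qquad \rho_{\rm na}=\max\{\lambda:\lambda\overline{\mathcal D}\subseteq\mathcal D_{\rm na}\}.$$

Let $\pi$ be a permutation without fixed points. In the *permutation traffic* $(\pi,\delta)$, each node $j$ sends $\delta$ DoF to $\pi(j)$ and nothing else. The traffic $(\pi,1/2)$ lies in $\overline{\mathcal D}$. If the two directions of each link had independent generic gains, it would be achievable without adaptation [3], [8].

## III. Summary of the Main Results

**Theorem 1.** *There is an absolute constant $c>0$ such that the following hold.*

*(a) For $K\ge3$ and almost every $\mathbf H$,*
$$\rho\ \ge\ \frac{K(K-2)}{(K+2)(K+16)}\ \ge\ 1-\frac{20}K .$$

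*(b) For $K\ge50$ and almost every $\mathbf H$, $\rho\le1-c/K$. More precisely, there is a permutation $\pi$ such that $(\pi,\delta)\notin\mathcal D$ whenever $\delta>\frac12(1-c/K)$.*

*(c) For $K\ge5$ and every $\mathbf H$, $\rho_{\rm na}\le4/5$.*

Part (a) determines the DoF region, for all traffic patterns at once, within a factor that tends to one. Part (b) shows that the order of this approximation is exact. The constant $c$ comes from a compactness argument and is not explicit. Both converses use permutation traffic, so the losses are caused by reciprocity.

**Corollary 1.** *For almost all gains:*

1. *If $K\ge6$, then $\mathcal D_{\rm na}\ne\mathcal D$.*
2. *If $K\ge5$ and $\pi$ has a cycle of length at least three, then $(\pi,\frac12-\frac1K)\in\mathcal D$, while $(\pi,\delta)\in\mathcal D_{\rm na}$ requires $\delta\le\frac25$.*
3. *If $K\ge50$, adding one single-antenna causal relay with reciprocal links strictly enlarges $\mathcal D$.*

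## IV. Outer Bounds for the K-Way Channel

Fix $\mathbf H$ and a tuple $d$ whose rates are achievable for all large $P$. In this section $O(\cdot)$ and $o(\cdot)$ refer to $P\to\infty$, with constants depending on $K$, $\mathbf H$ and $d$. Let $\mathcal W$ be the set of message tuples, and put $\Lambda=\frac n2\log P$.

### A. Removing the Noise

**Lemma 1.** *For every large $P$ there are a block length $n\ge P$, a set $\mathcal G\subseteq\mathcal W$ of density $2^{-O(n)}$, and sequences $x_i\in\mathbb Z^n$ depending on $w\in\mathcal W$, with the following properties. Put $y_i=\sum_jh_{ij}x_j$ and $\zeta_i=(x_i,y_i)$.*

1. *$x_i(t)$ is a function of $w_i$ and $\lfloor y_i\rfloor^{(t-1)}$. For a non-adaptive code it is a function of $w_i$ alone.*
2. *On $\mathcal G$, the pair $(w_i,\lfloor y_i\rfloor)$ determines the messages wanted by $i$, and $\lfloor\zeta_i\rfloor$ determines $w_i$.*
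3. *On $\mathcal G$, $\lfloor y_i\rfloor$ takes at most $2^{(1+o(1))\Lambda}$ values.*

The proof is in Appendix A. The lemma remains true if $\mathcal G$ is replaced by any subset of density $2^{-O(n)}$.

Let $w$ be uniform on $\mathcal G$. Write $\langle U\rangle=H(\lfloor U\rfloor)/\Lambda$, and let $\lesssim$ denote inequality up to $o(1)$. By the density of $\mathcal G$, the messages are independent and uniform up to $O(n)$ bits. If $U$ is a fixed linear function of $V$, then $H(\lfloor U\rfloor\mid\lfloor V\rfloor)=O(n)$. So if $U$ is a linear function of $V$ and also of $V'$, submodularity gives
$$\langle U\rangle\lesssim\langle V\rangle+\langle V'\rangle-\langle V,V'\rangle.\tag{1}$$

### B. Genie-Aided Bounds

**Lemma 2.** *Let $S,S'$ be disjoint, with $\mathbf H[S,S']$ square and invertible. Then $\lfloor\zeta_S\rfloor$ and the messages sent from outside $S\cup S'$ leave $2^{O(n)}$ possibilities for $w\in\mathcal G$.*

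*Proof.* Suppose all inputs before time $t$ are known. Then all inputs at time $t$ outside $S'$ are known, and $\lfloor y_S(t)\rfloor$ leaves $O(1)$ choices for the integer vector $x_{S'}(t)$. Finally, the inputs determine $w$. ∎

Take $S=\{i\}$ and $S'=\{j\}$. Given the messages that neither leave $j$ nor enter $i$, the sequence $\lfloor y_i\rfloor$ determines $x_i$ and the messages entering $i$. Lemma 2 then gives $\alpha_j+\beta_i-d_{ij}\lesssim\langle y_i\rangle\lesssim1$. This recovers the bound $\mathcal D\subseteq\overline{\mathcal D}$ of [2], [3].

### C. A Bound for Non-Adaptive Codes

**Proposition 1.** *Every $d\in\mathcal D_{\rm na}$ satisfies, for distinct $i,j,k$,*
$$(\beta_i-d_{ij}-d_{ik})+(\beta_k-d_{ki}-d_{kj})+\alpha_j+\alpha_k+d_{ji}\le2.\tag{2}$$

*Proof.* Put $u_i=h_{ij}h_{ik}x_i$, and define $u_j,u_k$ symmetrically. By reciprocity, what each of the three nodes hears from the other two is a multiple of the sum of their $u$'s.

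Node $i$ decodes the messages it wants from nodes other than $j,k$. Once all messages of those nodes and $w_i$ are known, $y_i$ is a known sequence plus $(u_j+u_k)/h_{jk}$. The same holds at node $k$. Hence
$$\langle u_j+u_k\rangle\lesssim1-(\beta_i-d_{ij}-d_{ik}),\qquad \langle u_i+u_j\rangle\lesssim1-(\beta_k-d_{ki}-d_{kj}).$$
Apply (1) with $V=(u_i+u_j,u_k)$ and $V'=(u_i,u_j+u_k)$. Since the $u$'s are nearly independent, we obtain the sum inequality of [15],
$$\langle u_i+u_j+u_k\rangle+\langle u_j\rangle\lesssim\langle u_i+u_j\rangle+\langle u_j+u_k\rangle .$$
Given the other messages, $x_j$ determines $w_j$, so $\langle u_j\rangle\gtrsim\alpha_j$. Likewise $\langle u_k\rangle\gtrsim\alpha_k$.

Finally, given the messages of all nodes other than $i,k$, node $j$ decodes $w_{ji}$ from $u_i+u_k$, up to $O(n)$ bits of rounding. Therefore
$$\langle u_i+u_j+u_k\rangle\gtrsim\langle u_i+u_k\rangle\gtrsim d_{ji}+\langle u_k\rangle.$$
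Combining these inequalities gives (2). ∎

For the traffic $(\pi,\delta)$ with $K\ge5$, choose $i$ on a cycle of length at least three. Let $j=\pi(i)$, and choose $k\notin\{\pi^{-1}(i),i,j,\pi(j)\}$. Then (2) reads $5\delta\le2$. This proves Theorem 1(c).

### D. A Bound for Adaptive Codes

With adaptation the inputs are dependent, so we use reciprocity in a different form. For any two input vectors $x,x'$ with outputs $y=\mathbf Hx$ and $y'=\mathbf Hx'$,
$$\sum_i(x_i'y_i-y_i'x_i)=0.\tag{3}$$
We use (3) to constrain the signals of three nodes, and then show that these nodes cannot pass messages around a directed triangle.

Let $J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$. For a matrix $F$ with six rows, put $F^*=F^{\mathsf T}\operatorname{diag}(J,J,J)$. Let $F^\perp$ be the orthogonal projection whose kernel is the column space of $F$.

Fix four words $\mu_1=1,\mu_2,\mu_3,\mu_4$ in the commutator subgroup of the free group on two letters, whose values at two generators of $SL_2(\mathbb Z)$ are linearly independent. Such words exist because the commutator subgroup of $SL_2(\mathbb Z)$ has index 12. It therefore contains $I$, the two elementary matrices with off-diagonal entry 12, and their product.

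Call the $6\times2$ matrices $F_0,\dots,F_4$ *regular* if:

- $[F_1\,F_2\,F_3]$ is invertible, $F_0=F_1+F_2+F_3$, and $F_4=F_1+F_2Q_1+F_3Q_2$ with $Q_1,Q_2$ invertible;
- the four matrices $M_k=\mu_k(Q_1,Q_2)$, which have determinant one, are linearly independent;
- the three $2\times2$ blocks $f_1,f_2,f_3$ of $F_1$ are invertible, and their first rows are pairwise independent.

Outside a proper algebraic subset, five planes in $\mathbb R^6$ have regular bases.

The *size* of a set $\mathcal A$ of tuples of length-$n$ sequences is $\log|\lfloor\mathcal A\rfloor|/\Lambda$. In the next lemma, node indices are taken modulo 3.

**Lemma 3.** *There is an absolute constant $\varepsilon_0>0$ with the following property. Let $F_0,\dots,F_4$ be regular, and let $P$ be large enough in terms of these matrices. Then for no $n$ is there a finite set $\mathcal A$ of triples $\zeta=(\zeta_1,\zeta_2,\zeta_3)$, with $\zeta_i=(x_i,y_i)\in\mathbb R^n\times\mathbb R^n$, such that:*

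1. *$\mathcal A$ has size at least $3-\varepsilon_0$;*
2. *for all $i$ and $k$, its images under $\zeta_i$, $y_i$, $F_k^*$ and $F_k^\perp$ have sizes at most $\frac32+\varepsilon_0$, $1+\varepsilon_0$, $1+\varepsilon_0$ and $2+\varepsilon_0$, respectively;*
3. *on $\mathcal A$, each $\lfloor x_i(t)\rfloor$ is a function of $\lfloor\zeta_{i+1}\rfloor$ and $\lfloor y_i\rfloor^{(t-1)}$.*

The proof is in Appendix B. We now deduce Theorem 1(b).

*1) The traffic.* Let $K\ge50$, and let $r\in\{1,2\}$ have the parity of $K$. Partition the nodes into $T=\{1,2,3\}$, ten pairs $D_1,\dots,D_{10}$, and sets $C$ and $E$ with
$$|C|=\tfrac{K+r}2-5\ge21,\qquad |E|=\tfrac{K-r}2-18\ge6.$$
Let $\pi$ be cyclic on each part, with $1\to2\to3\to1$ on $T$.

*2) Five regular planes.* Put $B_k=T\cup C\cup D_k$, which has $(K+r)/2$ nodes, and
$$\mathcal X_k=\{x\in\mathbb R^K:\ x_i=(\mathbf Hx)_i=0\ \text{ for all } i\notin B_k\}.$$
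Choose $D_k'\subseteq D_k$ with $|D_k'|=r$. For generic $\mathbf H$, the square matrix $\mathbf H[B_k^c,B_k\setminus D_k']$ is invertible. Then $\mathcal X_k$ has dimension $r$, and it has a unique basis that restricts to the identity on $D_k'$. Let $V_k$ be the $6\times r$ image of this basis under $x\mapsto(x_i,(\mathbf Hx)_i)_{i\in T}$. It is a rational function of $\mathbf H$.

We claim that $(V_1,\dots,V_{10})$ takes every value. Fix generic values for all gains except those between $E$ and the sets $D'_k$. This fixes the square matrices above. For $p\in D'_k$, construct $x$ supported on $T\cup C\cup\{p\}$ with $x_p=1$, as follows.

- Give $x_T$ its prescribed value.
- Choose $x_C$ so that $(\mathbf Hx)_T$ has its prescribed value and $\mathbf Hx$ vanishes on the nine other pairs. These 21 equations are independent because $|C|\ge21$.
- Choose the column $\mathbf H[E,\{p\}]$ so that $(\mathbf Hx)_E=0$.

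The last choice does not affect the other basis vectors, which proves the claim.

If $r=2$, take the planes spanned by $V_1,\dots,V_5$. If $r=1$, take the planes spanned by $V_{2k-1},V_{2k}$ for $k=1,\dots,5$. By the claim, these planes have regular bases $F_0,\dots,F_4$ for almost every $\mathbf H$.

*3) Entropy bounds.* Suppose that $(\pi,\delta)$ is achievable with $\delta=\frac12-\frac\eta K$, where $\eta=\min(\varepsilon_0,1)/4$. Write $\zeta=\zeta_T$. All signals together determine $w$, so their normalized entropy is at least $K/2-\eta-o(1)$.

Let $S$ be a union of parts. The messages of $S$ have normalized entropy $|S|\delta$, up to $o(1)$. Given them, each $\lfloor y_i\rfloor$ with $i\in S$ has normalized entropy at most $1-\delta+o(1)$. Hence
$$\langle\zeta_S\rangle\lesssim|S|.\tag{4}$$

By (3), with $x'\in\mathcal X_k$, the variable $V_k^*\zeta$ is also a linear function of $\zeta_{B_k\setminus T}$. Moreover $\zeta_{B_k}$ linearly determines all signals, because $\mathbf H[B_k,B_k^c]$ has full column rank. So (1) and (4) give
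$$\langle V_k^*\zeta\rangle\lesssim\tfrac{K+r}2-\left(\tfrac K2-\eta\right)=\tfrac r2+\eta .$$
By the definition of $\mathcal X_k$, the variable $V_k^\perp\zeta$ is a linear function of $\zeta_{B_k^c}$. Since $V_k$ has rank $r$, the pair $(\zeta,\zeta_{B_k^c})$ linearly determines all signals. Thus
$$\langle V_k^\perp\zeta\rangle\lesssim3+\tfrac{K-r}2-\left(\tfrac K2-\eta\right)=3-\tfrac r2+\eta .$$
Lemma 2, applied to $T$ and three other nodes, gives $\langle\zeta\rangle\gtrsim6\delta\ge3-\eta$. Using (1) once more when $r=1$, we obtain for both parities
$$\langle F_k^*\zeta\rangle\lesssim1+2\eta,\qquad\langle F_k^\perp\zeta\rangle\lesssim2+3\eta .\tag{5}$$

*4) From entropies to sizes.* For a variable with entropy $h$ bits, the values of probability at least $2^{-h-1}$ have total mass at least $1/(h+1)$, by Markov's inequality. Restrict $\mathcal G$ to these values for each of the ten variables in (5) in turn. Each restriction keeps the density $2^{-O(n)}$, so all the entropy bounds remain valid at every stage.

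Let $\mathcal A$ be the resulting set of values of $\zeta$. Since $\lfloor\zeta_i\rfloor$ is a function of $(w_i,\lfloor y_i\rfloor)$, this set satisfies conditions 1 and 2 of Lemma 3. It satisfies condition 3 because $\lfloor\zeta_{i+1}\rfloor$ determines $w_{i+1}$ and then $w_i$. This contradiction proves Theorem 1(b), with $c=2\eta$.

## V. An Achievable DoF Region for the K-Way Channel

### A. An Algebraic Channel

Let $\xi_{ij}=\xi_{ji}$ and $\tau_1,\dots,\tau_K$ be indeterminates. Put $\mathbb F=\mathbb Q(\xi)$ and $R=\mathbb F[\tau]$. In one *slot* of the algebraic channel, node $j$ sends $x_j\in R$ and node $i$ receives $\sum_{j\ne i}\xi_{ij}x_j$ without noise.

In a *linear code*, the message symbols lie in $R$. Each node forms its inputs and its decoded symbols by applying linear differential operators in $(\xi,\tau)$, with coefficients in $R$, to its own message symbols and its past outputs.

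**Lemma 4.** *For almost every $\mathbf H$ the following holds. If a linear code delivers $k_{ij}$ symbols from $j$ to $i$ in $L$ slots, then $(k_{ij}/L)\in\mathcal D$. If the code is non-adaptive, this tuple lies in $\mathcal D_{\rm na}$.*

The proof is in Appendix C.

We group slots into blocks and write sequences of blocks as power series in the delay $s$. In an *$(a,b)$-network*, node $j$ has inputs $u_j\in R^a$ and $v_j\in R^b$ in each block, and node $i$ obtains
$$y_i=\sum_{j\ne i}\left(\xi_{ij}v_j+N_{ij}u_j\right).\tag{6}$$
Each $N_{ij}$ is a $b\times a$ matrix of power series in $s$, whose coefficients are differential operators involving no derivatives in $\xi$. The inputs may depend on the outputs of earlier blocks.

### B. Designing Reciprocal Gains

**Lemma 5.** *Every $(a,b)$-network with $N_{ij}=N_{ji}$ can be emulated with $a+b$ slots per block.*

*Proof.* Put $\nabla=\sum_{i<j}N_{ij}\,\partial/\partial\xi_{ij}$. The product rule gives
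$$\nabla(\xi_{ij}u)=N_{ij}u+\xi_{ij}\nabla u.$$
Node $j$ sends $u_j$ in the first $a$ slots and $v_j-\nabla u_j$ in the other $b$ slots. Node $i$ applies $\nabla$ to its first $a$ outputs and adds the result to the other $b$. This yields (6). ∎

### C. Breaking Reciprocity

The next lemma uses adaptation to remove the symmetry condition. It rests on the relation $\partial_i\tau_i-\tau_i\partial_i=1$, where $\partial_i=\partial/\partial\tau_i$.

**Lemma 6.** *Let $K\ge3$. Every $(a,b)$-network whose $N_{ij}$ have entries in $s\mathbb F[[s]]$ can be emulated with $a+b+6g$ slots per block, where $g=\lceil(a+b)/\lfloor K/3\rfloor\rceil$.*

*Proof.* Split the nodes into three teams of at least $\lfloor K/3\rfloor$ nodes each. Assign every unordered pair of nodes to a team that contains neither of them.

Consider one team. Put $\tilde N_{ij}=N_{ij}/s$ for the pairs assigned to it, and $\tilde N_{ij}=0$ otherwise. For nodes $i,j$ outside the team, define
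$$\Phi_j=\sum_l\tilde N_{lj}\tau_l,\qquad A_j=\begin{pmatrix}\partial_jI_a\\ \Phi_j\end{pmatrix},\qquad B_i=\begin{pmatrix}\Phi_i&\partial_iI_b\end{pmatrix}.$$
Then
$$B_iA_j=\tilde N_{ij}+C_{ij},\qquad C_{ij}=\Phi_i\partial_j+\Phi_j\partial_i=C_{ji}.\tag{7}$$
Divide the $a+b$ rows of the $A_j$, and the corresponding columns of the $B_i$, among the team members, giving at most $g$ to each.

For this team, add $g$ extra $u$-inputs and $g$ extra outputs at every node, with $v=0$ on the extra outputs. Only team members use them. Define symmetric gains as follows.

- Between a member and an outsider $j$, the block from main inputs to extra outputs consists of the member's rows of $A_j$.
- On the same link, the block from extra inputs to main outputs consists of the member's columns of $B_j$.
- Between outsiders $i$ and $j$, the block from main inputs to main outputs is $-sC_{ij}$.

All other blocks are zero. Add the gains of the three teams, and apply Lemma 5 to the resulting $(a+3g,b+3g)$-network.

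The members of a team jointly receive $\sum_jA_ju_j$, where $j$ ranges over the outsiders. They retransmit these symbols on their extra inputs in the next block. After removing its own contribution, outsider $i$ has
$$\sum_{j\ne i}s(B_iA_j-C_{ij})u_j=\sum_{j\ne i}s\tilde N_{ij}u_j,$$
by (7). Summing over the three teams gives (6). ∎

### D. Achievable DoF Region

Let $d\in\overline{\mathcal D}$ be rational. Choose $L$ so that all $k_{ij}=Ld_{ij}$ are integers, and put $a_j=L\alpha_j$ and $b_i=L\beta_i$. Then
$$a_j+b_i-L\le k_{ij}\qquad(i\neq j).\tag{8}$$
Let $b=b_{i^*}$ be the largest $b_i$, and put $\theta=L-b$.

We construct a virtual channel with $L$ positions per block. Node $j$ has an input vector $x_j$ in positions $1,\dots,a_j$. Every node has outputs in positions $\theta+1,\dots,L$.

Stack all inputs in positions at most $\theta$ into $x'$, all other inputs into $x''$, and all outputs into $y$. Let $\Xi x''$ be the vector whose entry for node $i$ and position $p$ is $\sum_j\xi_{ij}x_{j,p}$, with $\xi_{ii}=1$. By (8), each node $j\ne i^*$ contributes at most $k_{i^*j}$ entries to $x''$. Node $i^*$ contributes at most $b$. So $x''$ has at most $2b$ entries.

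*1) Arbitrary delayed gains.* We claim that for any matrices $Z',Z''$ over $s^2\mathbb F[s]$, the channel
$$y=\Xi x''+Z'x'+Z''x''\tag{9}$$
can be obtained from a $(\theta+\lceil2b/K\rceil,b)$-network of the kind in Lemma 6.

For each position $p>\theta$, choose as many distinct *observers* as there are nodes with an input in position $p$. Taking observers in cyclic order uses each node at most $\lceil2b/K\rceil$ times. Let $Sy$ be the vector of observed outputs.

The square matrix $S\Xi$ is invertible. Indeed, it is block diagonal by position. Each block becomes a permutation matrix if we set $\xi=1$ on a matching between the observers that do not transmit and the transmitters that do not observe, and $\xi=0$ on all other links.

Use $x''$ as the $v$-inputs. Use $x'$ and the delayed observations $sSy$ as the $u$-inputs. A node can add any causal function of its own inputs to its output. We can therefore realize
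$$y=\Xi x''+N'x'+\Psi Sy\tag{10}$$
for any $N'$ over $s\mathbb F[[s]]$ and any $\Psi$ over $s^2\mathbb F[[s]]$. Take
$$\Psi=Z''(S\Xi+SZ'')^{-1},\qquad N'=Z'-\Psi SZ'.$$
Substitution shows that (9) solves (10). The solution is unique because $I-\Psi S$ is invertible. This proves the claim.

*2) Choice of the gains.* Node $i$ reads its last $b_i$ positions and subtracts its own input. The undelayed map $\Xi_{ij}$ from $x_j$ to these positions has rank $\max(0,a_j+b_i-L)\le k_{ij}$. Write $\Xi_{ij}=U_{ij}V_{ij}$ over $\mathbb F$, with inner dimension $k_{ij}$.

Placing the $U_{ij}$ side by side gives a $b_i\times b_i$ matrix $U_i$. Stacking the $V_{ij}$ gives an $a_j\times a_j$ matrix $V_j$. Put
$$\tilde U_i=U_i+s^2I,\qquad\tilde V_j=V_j+s^2I,$$
and let $\tilde U_{ij},\tilde V_{ij}$ be their blocks. Since $\tilde U_{ij}\tilde V_{ij}-\Xi_{ij}$ is divisible by $s^2$, we can choose (9) so that the link from $j$ to $i$ equals $\tilde U_{ij}\tilde V_{ij}$.

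Node $j$ sends $x_j=\operatorname{adj}(\tilde V_j)w_j$, so that $\tilde V_{ij}x_j=\det(\tilde V_j)w_{ij}$. Node $i$ multiplies what it reads by $\operatorname{adj}(\tilde U_i)$. It obtains $\det(\tilde U_i)\det(\tilde V_j)w_{ij}$ for every $j$, free of interference. The scalar factor is a nonzero polynomial in $s$ of degree at most $4L$. So after any finite number of blocks, node $i$ can decode all but the last $4L$ of them.

*3) Cost.* By Lemma 6 and $\lfloor K/3\rfloor\ge(K-2)/3$, one block uses at most
$$L\left(1+\tfrac2K\right)\left(1+\tfrac{18}{K-2}\right)+O(1)$$
slots. Let the number of blocks tend to infinity, and then let $L$ tend to infinity. Lemma 4 and the density of rational points in $\overline{\mathcal D}$ give Theorem 1(a).

## VI. Special Cases

### A. One Relay and the Necessity of Adaptation

**Proposition 2.** *Add a node $0$ without messages. Let $\Pi$ be a $K\times K$ zero-one matrix with zero diagonal and at most one 1 in each row and column. For almost all reciprocal gains of the enlarged network, $d=\Pi/2$ is in its DoF region.*

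*Proof.* Put $A_j=\partial_j+\sum_l\Pi_{lj}\tau_l$. Then $A_iA_j-A_jA_i=\Pi_{ij}-\Pi_{ji}$. Hence the gains
$$N_{0j}=N_{j0}=A_j,\qquad N_{ij}=s(\Pi_{ij}-A_iA_j)$$
are symmetric. Apply Lemma 5 with $a=b=1$ and $v=0$.

The relay receives $\sum_jA_ju_j$ and repeats it in the next block. After removing its own contribution, node $i$ has $s\sum_j\Pi_{ij}u_j$. Each block takes two slots. ∎

*Proof of Corollary 1.* For part 1, consider a directed cycle on five nodes with $1/2$ DoF per message. A sixth node acting as the relay makes this traffic achievable, but it violates (2).

For part 2, let the $K$ nodes take turns as the relay. Each message is served in $K-2$ of the $K$ turns, which gives $\frac12-\frac1K$. The upper bound is (2).

Part 3 follows from Proposition 2 and Theorem 1(b). ∎

### B. Two-Way Traffic

The losses in Theorem 1 occur only for asymmetric demands. The following argument uses the partial-fraction structure of cross-subspace alignment [16].

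**Proposition 3.** *For almost every $\mathbf H$, every symmetric $d\in\overline{\mathcal D}$ lies in $\mathcal D_{\rm na}$.*

*Proof.* Take $d$ rational, with $L,k_{ij},a_j,b_i$ as in (8). For the unordered pairs, choose pairwise coprime polynomials $q_{ij}=q_{ji}\in\mathbb Q[\lambda]$ of degree $k_{ij}$, with $q_{ij}(0)=1$. Let $\sigma$ be the automorphism of $R[\lambda]/(\lambda^L)$ given by $\xi_{ij}\mapsto\xi_{ij}/q_{ij}$. By Taylor's formula, $\sigma$ and $\sigma^{-1}$ act on coefficients through differential operators.

Node $j$ forms the polynomial $p_j\in R[\lambda]$ of degree less than $a_j$ whose residue modulo each $q_{ij}$ is $w_{ij}$. It sends the $L$ coefficients of $\sigma^{-1}(p_j)$. Node $i$ applies $\sigma$ and multiplies by $q_i=\prod_jq_{ij}$. It obtains
$$\sum_j\xi_{ij}\,p_j\,q_i/q_{ij}\pmod{\lambda^L}.$$
By (8), this polynomial has degree less than $L$, so it is known exactly. Its residue modulo $q_{ij}$ reveals $w_{ij}$. ∎

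Taking all $d_{ij}=1/(2K-3)$ attains the sum-DoF upper bound $K(K-1)/(2K-3)$ of [3]. The price of reciprocity is therefore invisible in the sum DoF. Symmetrizing $d$ also shows that $\rho_{\rm na}\ge1/2$ for almost every $\mathbf H$.

## VII. Conclusion

The genie-aided bounds that describe the three-way channel are not tight in large reciprocal networks. For almost all gains and $K\ge50$, the worst-case fractional loss is $\Theta(1/K)$ with adaptation, and between $1/5$ and $1/2$ without it. Adaptation helps because relaying lets the nodes build a non-reciprocal channel out of a reciprocal one.

The exact DoF region for asymmetric traffic remains open, as does the smallest $K$ for which $\mathcal D\ne\overline{\mathcal D}$ generically. Our results concern the pre-log only and do not give a constant-gap approximation.

## Appendix A: Proof of Lemma 1

Take a code of length $n\ge P$ with error probability at most $1/\log P$. Put $x_i=\lfloor X_i\rfloor$, $y_i=\sum_jh_{ij}x_j$ and $E_i=Y_i-\lfloor y_i\rfloor$.

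Then $E_i(t)$ equals $Z_i(t)$ plus a term bounded by $1+\sum_j|h_{ij}|$. The messages $W$ and the past $E^{(t-1)}$ determine all inputs up to time $t$, and hence this term. It follows that
$$I(W;E)=h(E)-h(E\mid W)=O(n).$$

For a fixed value $e$ of $E$, feed encoder $i$ with $\lfloor y_i\rfloor+e_i$ and round its output down. This defines signals for every $w\in\mathcal W$, and they satisfy property 1. Let $\mathcal G_e$ be the set of $w$ for which all decoders are correct and $\|x_i\|^2\le nP\log P$ for all $i$.

Markov's inequality gives $\Pr(W\notin\mathcal G_E)=O(1/\log P)$. Since $\log|\mathcal W|=O(n\log P)$,
$$\log|\mathcal W|-O(n)\le H(W\mid E)\le O(n)+\max_e\log|\mathcal G_e| .$$
Fix a maximizing $e$. Counting integer points in a ball gives property 3.

It remains to make $\lfloor\zeta_i\rfloor$ determine $w_i$. Define the *class* of $w$ at node $i$ as the set of $w_i'$ for which encoder $i$, fed with $\lfloor y_i(w)\rfloor+e_i$, produces $x_i(w)$. It depends on $w$ only through $\lfloor\zeta_i\rfloor$.

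By induction on time, $w_i'$ is in this class exactly when replacing $w_i$ by $w_i'$ leaves all signals unchanged. So for fixed other messages, the classes partition the values of $w_i$. Each class contains at most one value that yields an element of $\mathcal G_e$, since the other nodes decode $w_i$.

Consequently, at most $|\mathcal W|/\gamma$ elements of $\mathcal G_e$ have a class at node $i$ larger than $\gamma$. Take $\gamma=2K|\mathcal W|/|\mathcal G_e|=2^{O(n)}$ and discard these elements for every $i$. At least half of $\mathcal G_e$ remains. Finally, order each class, and keep the most frequent tuple of ranks of the $w_i$ within their classes. This loses a factor of at most $\gamma^K=2^{O(n)}$ and gives property 2. ∎

## Appendix B: Proof of Lemma 3

Suppose the lemma is false. Then for each $\nu$ there are regular matrices that admit counterexamples with $\varepsilon_0=1/\nu$ and arbitrarily large $P$. The proof uses finitely many real matrices built from the $F_k$. Let $\kappa_\nu\ge2$ bound their entries, and choose a counterexample with $P_\nu\ge\kappa_\nu^\nu$.

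We suppress $\nu$ and take limits along a non-principal ultrafilter. A factor $2^{o(\Lambda)}$ is called *negligible*. In particular, $\kappa^{O(n)}$ is negligible.

### A. Dimension

Let $\mathbb M$ be the ultraproduct of the spaces $\mathbb R^n$. Let $\mathbb O\subset\mathbb M$ consist of the elements whose sup norm is bounded by some fixed power of $\kappa$. An *internal* set is an ultraproduct of sets, and its dimension is the limit of their sizes.

A *group* will mean a subgroup of some $\mathbb M^m$ that contains $\mathbb O^m$ and is a countable union of internal sets. Its dimension is the supremum of the dimensions of its internal subsets. By countable saturation, each such subset lies in finitely many members of the union. Equations, images and kernels are understood modulo $\mathbb O$.

For a group $G$ of finite dimension and one of our matrices $T$,
$$\dim G=\dim TG+\dim(G\cap\ker T).\tag{11}$$
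To prove "$\le$", let $B\subseteq G$ be internal. Each fiber of $b\mapsto\lfloor Tb\rfloor$ on $B$ lies in a translate of $\{b\in B-B:\|Tb\|_\infty\le1\}$, which is an internal subset of the kernel.

To prove "$\ge$", let $B\subseteq G$ and $B_0\subseteq G\cap\ker T$ be internal. Choose points $b\in B$ whose images are separated by a large fixed power of $\kappa$. Up to a negligible factor, we can choose $|\lfloor TB\rfloor|$ of them. Their translates $b+B_0$ meet disjoint sets of unit cubes, which proves (11).

Applying (11) to $G\times G'$ gives
$$\dim(G+G')+\dim(G\cap G')=\dim G+\dim G'.\tag{12}$$
Write $G\approx G'$ if $\dim(G+G')=\dim(G\cap G')$. By (12), this is an equivalence relation, and finite sums of equivalent groups are equivalent to them. By (11), a subgroup of full dimension has images and kernels of the same dimensions as the whole group.

### B. The Signals Form an Approximate Group

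We use the Balog–Szemerédi–Gowers theorem in the following form [17, Ch. 2]. Let $U,V$ be subsets of an abelian group with at most $L$ elements each. Suppose that $L^{2-o(1)}$ pairs in $U\times V$ have at most $L$ distinct sums. Then some $U'\subseteq U$ has $|U'|=L^{1-o(1)}$ and $|U'-U'|\le L^{1+o(1)}$. The Plünnecke–Ruzsa inequality [17, Ch. 6] extends the last bound to every fixed iterated sumset of $U'-U'$.

Put $u_k=\lfloor F_k^*\zeta\rfloor$ and $L=2^{(1+1/\nu)\Lambda}$. Losing a negligible factor, we may assume that $(u_1,u_2,u_3)$ is injective on $\mathcal A$ and that $u_0-u_1-u_2-u_3$ is constant.

Delete every value of $u_1$ that is taken fewer than $|\mathcal A|/2L$ times. Some value of $u_3$ is shared by $L^{2-o(1)}$ of the remaining points. Their pairs $(u_1,u_2)$ have at most $L$ sums. Apply the theorem and restrict $\mathcal A$ to $u_1\in U'$. This leaves $L^{3-o(1)}$ points. Repeat the argument for $u_2$ and $u_3$.

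Let $G$ be the group generated by $\mathcal A-\mathcal A$. Then $\dim F_k^*G\le1$ for $k=1,2,3$, and so $\dim G=3$.

For internal $B\subseteq G$, the set $\lfloor B\rfloor-\lfloor\mathcal A\rfloor$ exceeds $\lfloor\mathcal A\rfloor$ in cardinality by at most a negligible factor. Choosing translations at random from this set shows that
$$\lfloor B\rfloor\text{ is covered by negligibly many translates of }\lfloor\mathcal A\rfloor.\tag{13}$$
Hence the images of $G$ under $\zeta_i$, $y_i$, $F_k^*$ and $F_k^\perp$ have dimensions at most $\frac32$, $1$, $1$ and $2$.

### C. Two Invariant Groups

Put $N_k=\{m\in\mathbb M^2:F_km\in G\}$. By (11), $\dim N_k\ge1$. So the subgroup $F_1N_1+F_2N_2+F_3N_3$ of $G$ has full dimension, and $N_1,N_2,N_3$ have dimension one.

Intersect this subgroup with the kernels of $F_0^\perp$ and $F_4^\perp$. We find that both
$$N_1\cap N_2\cap N_3\qquad\text{and}\qquad N_1\cap Q_1^{-1}N_2\cap Q_2^{-1}N_3$$
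have dimension one. Thus $Q_jN_1\approx N_1$, and therefore $M_kN_1\approx N_1$.

Similarly, put $N_k'=F_k^*G$. Then $G$ embeds with full dimension in $N_1'\times N_2'\times N_3'$, and each factor has dimension one. Taking images under $F_0^*$ and $F_4^*$, we find that both
$$N_1'+N_2'+N_3'\qquad\text{and}\qquad N_1'+Q_1^{\mathsf T}N_2'+Q_2^{\mathsf T}N_3'$$
have dimension one. Thus $Q_j^{\mathsf T}N_1'\approx N_1'$. It follows that
$$N'=\sum_{k=1}^4M_k^{-\mathsf T}N_1'$$
has dimension one and satisfies $M_k^{\mathsf T}N'\approx N'$.

### D. Causality

Write $g=(g_1,g_2,g_3)$ for the components of $g\in G$ at the three nodes. Define
$$G_i=\{g\in G:g_i=0\},\qquad S_i=\{g_i:g\in G_{i+1}\},\qquad I_i=G_{i+1}\cap G_{i+2}.$$

**Claim.** *Let $\Gamma\subseteq\mathbb M^m$ be a group. Let $T_1,\dots,T_l$ be $2\times m$ matrices, each mapping $\Gamma$ into one of the $S_i$. If a matrix $T_0$ together with the first rows of $T_1,\dots,T_l$ has rank $m$, then $\dim\Gamma=\dim T_0\Gamma$.*

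*Proof.* An internal subset of $S_i$ lifts to an internal subset of $G_{i+1}$. Split its elements $g$ according to the translate in (13) and the value of $\lfloor g_{i+1}\rfloor$. There are negligibly many classes. Within a class, the corresponding points of $\mathcal A$ share the value of $\lfloor\zeta_{i+1}\rfloor$. By condition 3 of Lemma 3, the elements $(x,y)$ of the class have $\lfloor x(t)\rfloor$ determined by $\lfloor y\rfloor^{(t-1)}$.

Now let $B\subseteq\Gamma$ be internal. Split $B$ so that each $T_jb$ lies in a fixed class of this kind. Split it further according to rounding errors, so that two more properties hold at every time $t$:

- $\lfloor b(t)\rfloor$ determines every $\lfloor T_jb(t)\rfloor$;
- $\lfloor T_0b(t)\rfloor$ and the first entries of the $\lfloor T_jb(t)\rfloor$ determine $\lfloor b(t)\rfloor$.

By the rank condition, the number of parts is still negligible. In each part, $\lfloor T_0b\rfloor$ determines $\lfloor b\rfloor$ by induction on $t$. ∎

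Taking for $T_0$ the $y$-coordinate gives $\dim S_i\le1$. We next show that
$$\dim Y_i\le\tfrac12,\qquad\text{where }Y_i=f_i^{\mathsf T}JS_i\cap N'.\tag{14}$$
Let $\ell$ be the first row of $(f_i^{\mathsf T}J)^{-1}$. The matrices $M_k^{-\mathsf T}=JM_kJ^{-1}$ span all $2\times2$ matrices. So one of them, say $M$, has $\ell M$ independent of $\ell$. The Claim with $T_0=0$ gives $\dim(Y_i\cap M^{-1}Y_i)=0$. Since $Y_i+M^{-1}Y_i$ lies in $N'+M^{-1}N'$, which has dimension one, (12) gives (14).

For $g\in I_i$ we have $f_i^{\mathsf T}Jg_i=F_1^*g\in Y_i$. Hence $\dim I_i\le\frac12$. By (11),
$$\tfrac32\le\dim G_{i+1}=\dim S_i+\dim I_{i+2}\le\tfrac32 .$$
Therefore
$$\dim G_i=\tfrac32,\quad\dim S_i=1,\quad\dim I_i=\tfrac12,\quad\dim(G_i+G_{i+1})=\tfrac52 .$$

### E. The Contradiction

We work in $G^4$, which has dimension 12. Put $\Theta_i=(G_i+G_{i+1})^4$, which has dimension 10, and
$$\Sigma=\Big\{(F_1m_k)_{k=1}^4:\ m_k\in N_1,\ \sum_kM_km_k=0\Big\}.$$
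Since $M_kN_1\approx N_1$, we have $\dim\Sigma=3$. By (12), each $\Sigma_i=\Sigma\cap\Theta_i$ has dimension at least one.

*Causality makes the $\Sigma_i$ independent.* Let $\Gamma$ be the kernel of the sum map on $\Sigma_1\times\Sigma_2\times\Sigma_3$, with coordinates $m_k^{(i)}$. On $\Gamma$ we have $f_im_k^{(i)}\in S_i$. Let $T_0$ consist of the forms $\sum_im_k^{(i)}$ and $\sum_kM_km_k^{(i)}$, which vanish on $\Gamma$.

To check the rank condition of the Claim, take real vectors $m_k^{(i)}$ annihilated by $T_0$ and by the first rows of the respective $f_i$. Then $m_k^{(i)}=c_k^{(i)}v_i$, where $v_1,v_2,v_3\in\mathbb R^2$ are pairwise independent and can be scaled to sum to zero. The first family of forms gives $c_k^{(i)}=c_k$ for all $i$. The second gives $\sum_kc_kM_k=0$, so all $c_k$ vanish.

Thus $\dim\Gamma=0$. Each $\Sigma_i$ then has dimension one, and their sum has dimension three. This sum meets $\Theta_1$ in $\Sigma_1$, so
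$$\dim(\Theta_1+\Sigma_2+\Sigma_3)=10+3-1=12.\tag{15}$$

*Reciprocity confines this group.* For $g=(g^1,\dots,g^4)\in G^4$, define
$$a_i(g)=\sum_kM_k^{-\mathsf T}f_i^{\mathsf T}Jg_i^k .$$
These maps have three properties.

- $a_i$ vanishes on $G_i^4$.
- $a_1+a_2+a_3$ takes values in $N'$.
- $a_i$ vanishes on $\Sigma$, because $f_i^{\mathsf T}Jf_i=\det(f_i)J$ and $M_k^{-\mathsf T}J=JM_k$.

Put $\Omega=\{g\in G_3^4:a_2(g)\in N'\}$. An element of $\Sigma_2$ is $g'+g$ with $g'\in G_2^4$ and $g\in G_3^4$, and then $a_2(g)=0$. An element of $\Sigma_3$ is $g'+g$ with $g'\in G_1^4$ and $g\in G_3^4$. Then $a_1(g)=a_3(g)=0$, so $a_2(g)\in N'$. Hence
$$\Sigma_2+\Sigma_3\subseteq\Theta_1+\Omega .$$
The same reasoning shows that $\Theta_1\cap\Omega$ contains $(I_1+I_2)^4$, which has dimension 4.

The image $a_2(G_3^4)$ contains $f_2^{\mathsf T}JS_2$. By (12) and (14), $\dim(a_2(G_3^4)+N')\ge\frac32$. So (11) and (12) give $\dim\Omega\le6-\frac12$. Finally,
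$$\dim(\Theta_1+\Omega)\le10+\tfrac{11}2-4<12,$$
which contradicts (15). ∎

## Appendix C: Proof of Lemma 4

Unroll the code. Every channel input is then a sum of fixed differential operators applied to message symbols. Let $\Delta\in\mathbb Z[\xi]$ be a sufficiently high power of a common denominator of their coefficients.

Use message symbols $\Delta g$, where $g\in\mathbb Z[\xi,\tau]$ has degree less than $m$ in each variable and coefficients in $\{1,\dots,q\}$. All inputs and outputs are then integer polynomials. Their degree in each variable is less than $m'=m+m_0$, and their coefficients are $O(q)$. Here $m_0$ depends only on the code, and the implied constant does not depend on $q$.

Implement one slot by $m'^K$ channel uses, one for each monomial in $\tau$. In each use, a node sends the corresponding coefficient evaluated at $\xi=\mathbf H$, times a common scale factor of order $\sqrt P/q$. This meets the power constraint.

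Put $M=m'^{\binom K2}$. The theorem of Kleinbock and Margulis [18], applied to monomials as in [8], has the following consequence. For almost every $\mathbf H$ and every $m'$, there is $c'>0$ such that
$$|f(\mathbf H)|\ge c'\,\|f\|_\infty^{-(M-1/2)}$$
for all nonzero $f\in\mathbb Z[\xi]$ of degree less than $m'$ in each variable. Here $\|f\|_\infty$ is the largest absolute value of a coefficient.

Take $q=\lfloor P^{1/(2M+2)}\rfloor$. Distinct output polynomials then give received points at distance at least a constant times $\sqrt q$. So the probability that any node misidentifies any output during the finite code tends to zero as $P\to\infty$. A node that computes an input outside the allowed range sends zero instead.

Treat one run of the code as one use of a memoryless channel for each message, and use independent random outer codes. By Fano's inequality, each message symbol carries $(1-o(1))\,m^{K+\binom K2}\log q$ bits. The DoF from $j$ to $i$ is therefore at least
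$$\frac{k_{ij}}L\cdot\frac{m^{K+\binom K2}}{m'^K(M+1)},$$
which tends to $k_{ij}/L$ as $m\to\infty$. A non-adaptive code remains non-adaptive in this construction. ∎

## References

[1] T. S. Han, "A general coding scheme for the two-way channel," *IEEE Trans. Inf. Theory*, 1984.

[2] A. Chaaban, H. Maier, A. Sezgin, and R. Mathar, "Three-way channels with multiple unicast sessions: Capacity approximation via network transformation," arXiv:1510.09046.

[3] V. R. Cadambe and S. A. Jafar, "Degrees of freedom of wireless networks with relays, feedback, cooperation, and full duplex operation," *IEEE Trans. Inf. Theory*, 2009; see also arXiv:0802.0534.

[4] Z. Cheng and N. Devroye, "The degrees of freedom of the K-pair-user full-duplex two-way interference channel with and without a MIMO relay," arXiv:1311.6880.

[5] Q. Geng, S. Kannan, and P. Viswanath, "Interactive interference alignment," arXiv:1211.0985.

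[6] N. Lee and S. A. Jafar, "Aligned interference neutralization and the degrees of freedom of the 2 user interference channel with instantaneous relay," arXiv:1102.3833.

[7] Y. Tian and A. Yener, "Guiding blind transmitters: Degrees of freedom optimal interference alignment using relays," arXiv:1304.5700.

[8] A. S. Motahari, S. Oveis-Gharan, M. A. Maddah-Ali, and A. K. Khandani, "Real interference alignment: Exploiting the potential of single antenna systems," arXiv:0908.2282.

[9] I. Shomorony and A. S. Avestimehr, "Degrees of freedom of two-hop wireless networks: Everyone gets the entire cake," *IEEE Trans. Inf. Theory*, 2014.

[10] B. Nazer, M. Gastpar, S. A. Jafar, and S. Vishwanath, "Ergodic interference alignment," *IEEE Trans. Inf. Theory*, 2012.

[11] R. Etkin and E. Ordentlich, "The degrees-of-freedom of the K-user Gaussian interference channel is discontinuous at rational channel coefficients," *IEEE Trans. Inf. Theory*, 2009.

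[12] D. Stotz and H. Bölcskei, "Characterizing degrees of freedom through additive combinatorics," arXiv:1506.01866.

[13] E. Hrushovski, "On pseudo-finite dimensions," *Notre Dame J. Formal Logic*, 2013.

[14] M. Bays and E. Breuillard, "Projective geometries arising from Elekes–Szabó problems," *Ann. Sci. Éc. Norm. Supér.*, 2021.

[15] M. Madiman, "On the entropy of sums," *IEEE Inf. Theory Workshop*, 2008.

[16] Z. Jia, H. Sun, and S. A. Jafar, "Cross subspace alignment and the asymptotic capacity of X-secure T-private information retrieval," *IEEE Trans. Inf. Theory*, 2019.

[17] T. Tao and V. Vu, *Additive Combinatorics*, Cambridge University Press, 2006.

[18] D. Kleinbock and G. Margulis, "Flows on homogeneous spaces and Diophantine approximation on manifolds," *Ann. of Math.*, 1998.
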